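\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimal testing rates for short homoskedastic panel VAR models and the limits of Quasi LM inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C23, C33.

\begin{abstract}
In the panel AR(1) model a unit root slows inference to the rate $N^{-1/4}$, and Kruiniger (2025) has derived the power of a Quasi Lagrange Multiplier (QLM) test at this rate. We determine how far the rate extends to non-explosive panel VAR($p$) models with individual intercepts, a fixed number $T\geq 2p+3$ of periods, bounded parameters and fourth moments, and errors that are homoskedastic over time. For every dimension and lag order, the optimal rate for testing a value of the coefficients that has a unit root is $N^{-1/4}$. If that value is integrated of order two or more, attaining the rate requires an inequality: the second moment matrix of the effects and initial conditions is positive semidefinite. For tests that keep their size when the inequality is dropped, the optimal rate is exactly $N^{-1/6}$. This lower bound applies to the QLM test, even with normal data. The scalar AR(1) model is the only one in the class that escapes it. With individual polynomial trends that have $d$ terms, $T\geq 2p+2d+1$ and a null hypothesis integrated of order $r$, $1\leq r\leq d$, the optimal rate over all tests is $N^{-1/(4r)}$.
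\end{abstract}

\section{Introduction}

This paper derives lower bounds, and matching upper bounds, for the rate at which tests and confidence sets (CSs) can distinguish values of the autoregressive coefficients in a panel with many individuals ($N$) and few periods ($T$). The bounds show which parts of the quartic root theory for the panel AR(1) model survive when lags, variables or trends are added.

Short dynamic panels are usually estimated by the Generalized Method of Moments (GMM), as in Arellano and Bond (1991) and Ahn and Schmidt (1995), or by Quasi Maximum Likelihood (ML), as in Hsiao et al. (2002) and Binder et al. (2005). In the homoskedastic AR(1) model the information matrix is singular at the unit root and the ML estimators converge at the rate $N^{-1/4}$, cf. Kruiniger (2013) and Ahn and Thomas (2023). Juodis (2014) has shown that the Hessian is also singular in the panel VAR(1) model under unit roots or cointegration.

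Kruiniger (2025, henceforth K2025) builds on Bottai (2003) and studies QLM tests that are standardized with the expected Hessian. For related score tests see Ekvall and Bottai (2022) and Shedden and Ekvall (2026). K2025 takes a Gaussian random walk as the worst case and tests $H_0:\rho=1-\kappa N^{-1/4}$. With homoskedasticity imposed, its test has the same local power as the best linear combination of the moment conditions. Bun and Kleibergen (2022) obtain a result of the same kind for the KLM test of Kleibergen (2005). Both results concern the scalar first-order model and use particular GMM tests as the benchmark. K2025 ends by suggesting that its methods be carried over to panel VAR models. We ask whether $N^{-1/4}$ is still the worst case there, and whether the QLM test still reaches the best rate available to any test.

The answers turn on a feature of K2025 that costs nothing, in terms of the worst case rate, in its own model. At the singularity point the variance of the individual effects is zero. The size result in K2025 is formulated for an open neighbourhood of that point, which includes negative values of this variance. We call a test \emph{sign-free} if it keeps its size when the second moment matrix of the effects and initial conditions is allowed to be indefinite.

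Suppose that the errors are homoskedastic over time, that the parameters and fourth moments are bounded, and that the model is not explosive. Let $r$ be the order of integration under the null hypothesis. For individual intercepts and $T\geq2p+3$ we prove the following.
\begin{enumerate}
\item If $r\geq1$, the optimal rate is $N^{-1/4}$, whatever the dimension, the lag order and the number of unit roots.
\item If $r\geq2$, the optimal rate for sign-free tests is $N^{-1/6}$. Every model other than the scalar AR(1) model contains such null hypotheses.
\item If $r\geq 2$, there are correctly specified Gaussian alternatives at a distance of order $\tau$ that the QLM test cannot detect with $o(\tau^{-6})$ individuals. A test that uses the inequality detects them as soon as $N\tau^2\to\infty$.
\end{enumerate}
Individual trends can slow down every test. With linear trends, $r=2$ and $T\geq 2p+5$, the optimal rate is $N^{-1/8}$. We are not aware of earlier fixed $T$ minimax rates for $r\geq2$.

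Several ingredients have precedents. Bun et al. (2017) study negative estimates of the variance of the effects, and the corresponding constraint, in the AR(1) model. A sixth root appears in Rotnitzky et al. (2000), where it governs the choice between two mirror image modes of a singular likelihood. In the AR(1) model one of these modes is explosive, whereas both of our hypotheses are non-explosive. Our least favourable distributions drift with $N$, like those of Heinrich and Kahn (2018) for finite mixtures. Moon et al. (2007) found that individual trends slow down unit root tests when $T$ is large. The lower bounds use Le Cam's two-point method and a matrix version of the filter of Butterworth (1930).

Section 2 describes the model and bounds its order of identification. Section 3 contains the lower bounds, the optimal rates and the results for the QLM test. Section 4 gives two examples and section 5 concludes. All proofs are in the appendix.

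\section{The panel VAR($p$) model}

Let the $m$-vectors $y_{i,t}$ be observed for $i=1,\ldots,N$ and $t=1-p,\ldots,n$, so that $T=n+p$, and let
\begin{equation}
\Phi(L)y_{i,t}=\sum_{j=0}^{d-1}\eta_{i,j}t^j+\varepsilon_{i,t},\quad t=1,\ldots,n,\qquad \Phi(z)=I_m-\sum_{j=1}^p\phi_jz^j. \label{mdl}
\end{equation}
Individual intercepts correspond to $d=1$, and K2025 has $m=p=d=1$. The integers $m,p,d,T$ are fixed, and \emph{throughout the paper}
\[
T\geq2p+2d+1 .
\]
We call $\Phi$ non-explosive if $\det\Phi(z)\neq0$ for $|z|<1$. Its order of integration $r(\Phi)$ is the order of the pole of $\Phi(z)^{-1}$ at $z=1$, and is zero if there is no pole. We write $|\cdot|$ for the Euclidean norm of a vector, of a matrix or of the coefficients of a polynomial, and $\iota$ for an $n$-vector of ones. The notation $A\succeq0$ ($A\succ0$) means that $A$ is positive semidefinite (definite).

Let $Y_i$ stack the observations on individual $i$, and let $y_i^0$ stack those with $t\leq0$. Let $u_i$ stack $y_i^0$ and the $\eta_{i,j}$, and let $\varepsilon_i$ stack the errors. Solving (\ref{mdl}) gives $Y_i=A_\Phi(u_i',\varepsilon_i')'$, where the matrix $A_\Phi$ depends only on $\Phi$.

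We assume that, on average over $i$, the errors are serially orthogonal, are orthogonal to $u_i$, and have a second moment matrix $\Sigma$ that is constant over time. The last condition is Time Series Homoskedasticity (TSH), which the optimality result of K2025 also imposes. With $\Gamma=N^{-1}\sum_iE(u_iu_i')$ and $\theta=(\Phi,\Sigma,\Gamma)$ we then have
\begin{equation}
N^{-1}\sum\nolimits_iE(Y_iY_i')=M(\theta)\equiv A_\Phi\diag(\Gamma,I_n\otimes\Sigma)A_\Phi'. \label{mom}
\end{equation}
The data may be non-normal and heterogeneous across individuals, and the initial conditions may be correlated with the effects in any way.

\subsection{Valid and sign-free tests}

Fix $K<\infty$ and $\alpha\in(0,1/2)$. Let $\Theta^{\pm}$ be the set of $\theta$ such that $\Phi$ is non-explosive, $\Sigma\succ0$, $\Gamma$ is symmetric, and $|\Phi|,|\Sigma|,|\Sigma^{-1}|,|\Gamma|\leq K$. Let $\Theta^+$ be the subset on which $\Gamma\succeq0$.

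Let $\mathcal P_N^+(\Phi)$ be the set of distributions under which the $Y_i$ are independent, $E|Y_i|^4\leq K$, and (\ref{mom}) holds for some $(\Phi,\Sigma,\Gamma)\in\Theta^+$. Define $\mathcal P_N^\pm(\Phi)$ in the same way from $\Theta^\pm$. When $M(\theta)\succeq0$, $P_\theta$ denotes the distribution under which the $Y_i$ are i.i.d. $N(0,M(\theta))$.

A sequence of tests $\varphi_N$ of $H_0:\Phi=\Phi_0$ is \emph{valid} if
\[
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N^+(\Phi_0)}E_P\varphi_N\leq\alpha ,
\]
and \emph{sign-free} if this holds with $\mathcal P_N^\pm(\Phi_0)$ in place of $\mathcal P_N^+(\Phi_0)$. The second class is natural because $M(\theta)$ is linear in $(\Sigma,\Gamma)$. A linear equality restriction on second moments that holds for all $\Gamma\succeq0$ therefore holds for all symmetric $\Gamma$. The Arellano-Bond and Ahn-Schmidt moment conditions are of this type.

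For both classes, power is evaluated only in the original model. We call $s_N$ the \emph{optimal rate} for a class of tests if the following hold.
\begin{description}
\item[(R1)] There is a test in the class whose power tends to one, uniformly over the $\mathcal P_N^+(\Phi)$ with $|\Phi-\Phi_0|\geq a_N$, whenever $a_N/s_N\to\infty$.
\item[(R2)] Whenever $a_N>0$ and $a_N/s_N\to0$, there are $P_N\in\mathcal P_N^+(\Phi_N)$, with $|\Phi_N-\Phi_0|\geq a_N$ for large $N$, such that $\limsup_NE_{P_N}\varphi_N\leq\alpha$ for every test in the class.
\end{description}

\subsection{The order of identification}

Our first result bounds the distance between two lag polynomials in terms of the second moments that they generate.

\begin{theorem}
Let $\theta_j=(\Phi_j,\Sigma_j,\Gamma_j)\in\Theta^\pm$, $j=0,1$. Then
\[
|\Phi_1-\Phi_0|\leq C\,|M(\theta_1)-M(\theta_0)|^{1/q}
\]
holds in each of the following cases:

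\noindent a) $q=\max\{1,2\min(r,2d)\}$, where $r=r(\Phi_0)$;

\noindent b) $q=3$, if $d=1$;

\noindent c) $q=2$, if $d=1$ and $\theta_0,\theta_1\in\Theta^+$;

\noindent d) $q=2$, if $m=p=1$.

\noindent The constant $C$ depends only on $K,m,p,d,T$ and, in part a), on $\Phi_0$.
\end{theorem}

The exponents in b) and c) do not grow with $m$, $p$ or $r$. The second moment matrix of the initial conditions may be singular.

\section{Bounds on the power of tests}

Fix a non-explosive $\Phi_0$ and a covariance matrix $V\succeq0$ for the initial conditions. Let $\theta_*=(\Phi_0,I_m,\diag(V,0))$, a point at which there are no individual effects. The next theorem constructs pairs of distributions near $\theta_*$ that are hard to tell apart.

\begin{theorem}
Let $r=r(\Phi_0)$ and consider either of the following cases:

\noindent a) $q=\max\{1,2\min(r,d)\}$;

\noindent b) $q=3$, if $d=1$ and $r\geq2$.

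\noindent There are constants $c,C>0$ and, for all small $\tau>0$, points $\theta_{0,\tau}=(\Phi_0,I_m,\Gamma_{0,\tau})$ and $\theta_{1,\tau}=(\Phi_\tau,\Sigma_\tau,\Gamma_{1,\tau})$ with the following properties. Both points tend to $\theta_*$ as $\tau\to0$, and both have $M(\theta_{j,\tau})\succeq0$. Moreover $\Phi_\tau$ is non-explosive, $\Gamma_{1,\tau}\succeq0$,
\[
c\tau\leq|\Phi_\tau-\Phi_0|\leq C\tau,\qquad |M(\theta_{1,\tau})-M(\theta_{0,\tau})|\leq C\tau^q,
\]
and for every $N$ and every test $\varphi$,
\begin{equation}
|E_{P_{\theta_{1,\tau}}}\varphi-E_{P_{\theta_{0,\tau}}}\varphi|\leq C\sqrt N\,\tau^q. \label{tv}
\end{equation}
In case a), $\theta_{0,\tau}=\theta_*$. In case b), $\Gamma_{0,\tau}$ has a negative eigenvalue.
\end{theorem}

Thus the lower bounds only require a test to have correct size for normal data in an arbitrarily small neighbourhood of $\theta_*$. We say that $K$ is \emph{large} if, for the chosen $V$, it exceeds $|\Phi_0|$, $\sqrt m$, $|V|$ and $E_{P_{\theta_*}}|Y_i|^4$. The distributions in theorem 2 then satisfy the bounds of section 2.1 for small $\tau$.

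The lower bounds are attained by minimum distance (MD) procedures. Let $\widehat M=N^{-1}\sum_iY_iY_i'$, $c_N=\{K/(\alpha N)\}^{1/2}$ and
\[
CS^+=\{\Phi:\ |\widehat M-M(\Phi,\Sigma,\Gamma)|\leq c_N\text{ for some }(\Phi,\Sigma,\Gamma)\in\Theta^+\}.
\]
The test $MD^+$ rejects when $\Phi_0\notin CS^+$. Computing it is a convex problem in $(\Sigma,\Gamma)$. Define $CS^\pm$ and $MD^\pm$ in the same way from $\Theta^\pm$.

\begin{theorem}
Let $\Phi_0$ be non-explosive, let $r=r(\Phi_0)$ and let $K$ be large. Then the optimal rates for testing $H_0:\Phi=\Phi_0$ are
\begin{center}
\begin{tabular}{l|cc}
 & valid tests & sign-free tests\\ \hline
$r=0$ & $N^{-1/2}$ & $N^{-1/2}$\\
$1\leq r\leq d$ & $N^{-1/(4r)}$ & $N^{-1/(4r)}$\\
$d=1$, $r\geq2$ & $N^{-1/4}$ & $N^{-1/6}$
\end{tabular}
\end{center}
They are attained by $MD^+$ and $MD^\pm$, respectively, which have level $\alpha$ for every $N$.
\end{theorem}

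For individual intercepts the table covers every non-explosive null hypothesis. We have not determined the rate when $r>d\geq2$. In that case the same proof gives, for both classes, (R1) with $s_N=N^{-1/(4\min(r,2d))}$ and (R2) with $s_N=N^{-1/(4d)}$.

\begin{corollary}
Let $d=1$ and let $K$ be sufficiently large. Put $s_N^+=N^{-1/4}$. Put $s_N^\pm=N^{-1/4}$ if $m=p=1$, and $s_N^\pm=N^{-1/6}$ otherwise. For $\bullet\in\{+,\pm\}$:

\noindent a) $CS^\bullet$ has coverage probability at least $1-\alpha$ on every $\mathcal P_N^\bullet(\Phi)$, and diameter at most $Cs_N^\bullet$ in every sample;

\noindent b) any CS with asymptotic coverage at least $1-\alpha$, uniformly over the $\mathcal P_N^\bullet(\Phi)$, has diameter at least $cs_N^\bullet$ with probability bounded away from zero for large $N$, along some sequence $P_{\theta_N}$ with $\theta_N\in\Theta^+$.
\end{corollary}

We now turn to the QLM test, with $d=1$. The Random Effects quasi-likelihood with TSH imposed treats the stacked residuals $\Phi(L)y_{i,t}$, $t=1,\ldots,n$, given $y_i^0$, as
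\[
N(\iota\otimes\Pi y_i^0,\ I_n\otimes\Sigma+\iota\iota'\otimes\Omega).
\]
The nuisance parameter $\beta=(\Pi,\Omega,\Sigma)$ is estimated under $H_0$, subject only to $\Sigma\succ0$ and $\Sigma+n\Omega\succ0$. Let $s_{\phi,i}$ and $s_{\beta,i}$ be the scores of individual $i$ at this estimate. Let $\overline H$ be the expected Hessian there, with $E(y_i^0y_i^{0\prime})$ replaced by its sample analogue. Put $s_i=s_{\phi,i}-\overline H_{\phi\beta}\overline H_{\beta\beta}^{-1}s_{\beta,i}$ and
\[
QLM=\Big(\sum\nolimits_is_i\Big)'\Big(\sum\nolimits_is_is_i'\Big)^{\dagger}\Big(\sum\nolimits_is_i\Big),
\]
where $\dagger$ denotes the Moore-Penrose inverse. By partitioned inversion this equals the sandwich statistic of K2025 whenever the inverses in that statistic exist. The centered version replaces $s_i$ by $s_i-\bar s$ in the middle matrix. The test rejects when the statistic exceeds the $1-\alpha$ quantile of $\chi^2(m^2p)$.

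\begin{theorem}
Let $d=1$. The QLM test, centered or not, has asymptotic size at most $\alpha$, uniformly over all $P_\theta$ such that $\theta=(\Phi_0,\Sigma,\Gamma)$, $\Gamma$ is symmetric and $M(\theta)\succ0$.
\end{theorem}

This size property brings the test within the reach of theorem 2b).

\begin{corollary}
Let $d=1$, let $\Phi_0$ be non-explosive with $r(\Phi_0)\geq2$, let $V\succ0$ and let $K$ be large. Suppose that $N^{1/2}\tau_N\to\infty$ and $N^{1/6}\tau_N\to0$, and let the data be generated by $P_{\theta_{1,\tau_N}}$ from theorem 2b). Then the rejection probability of the QLM test is at most $\alpha+o(1)$, while that of $MD^+$ tends to one.
\end{corollary}

The same alternatives defeat the GMM Anderson-Rubin test of Stock and Wright (2000), if it is based on linearly independent second moment equalities implied by $H_0$ and (\ref{mom}). Its moment functions have mean zero under $P_{\theta_{0,\tau_N}}$ and a nonsingular limiting covariance matrix. The statistic therefore has its central $\chi^2$ limit there and, by (\ref{tv}), also under $P_{\theta_{1,\tau_N}}$. The KLM statistic never exceeds it, so the power of the KLM test stays bounded away from one.

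For normal data the rate can be restored at a small cost in level. Reject if the QLM test rejects at level $\alpha-\alpha'$ or if $MD^+$ rejects at level $\alpha'$, for any fixed $\alpha'\in(0,\alpha)$. By theorems 3 and 4, this test has asymptotic size at most $\alpha$ over the Gaussian null distributions $P_\theta$ in $\mathcal P_N^+(\Phi_0)$. It also inherits the power property (R1) of $MD^+$.

\section{Two examples}

First consider the panel AR(2) model with intercepts, $\Phi_0(z)=(1-z)^2$ and $y_i^0=0$. The alternative in theorem 2b) is
\[
\Big\{(1-L)^2+\frac\tau2(1-L^2)+\frac{\tau^2}8(1+L)^2\Big\}y_{i,t}=\xi_i+e_{i,t},
\]
with independent $\xi_i\sim N(0,\tau/2)$ and $e_{i,t}\sim N(0,1)$. Both roots of the lag polynomial lie outside the unit circle. The proof shows that the second differences of these data have covariance matrix
\[
I_n-\frac\tau2\,\iota\iota'+O(\tau^3).
\]
Under $H_0$ this matrix must equal $\sigma^2I_n+\omega\iota\iota'$ with $\omega\geq0$. The equality restrictions are met up to $O(\tau^3)$, while the inequality fails at order $\tau$.

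Second, consider the bivariate VAR(1) model with intercepts and
\[
\phi_1=\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad b\neq0 .
\]
One entry of $\Phi_0(z)^{-1}$ is $bz/(1-z)^2$, so $r=2$. Hence every neighbourhood of the bivariate random walk $\phi_1=I_2$ contains null hypotheses at which sign-free tests are limited to the rate $N^{-1/6}$.

\section{Concluding remarks}

Under the assumptions of section 2, the quartic root found by K2025 is the worst case rate for every panel VAR($p$) model with individual intercepts. The efficiency of the QLM test does not extend with it. As soon as there is a second lag or a second variable, there are hypotheses at which this test, and every sign-free test, loses a power of $N$.

Our results concern rates only. The MD procedures use the bound $K$ and are conservative, so sharp constants and good critical values remain to be found. So do the rates for $r>d\geq2$ and for panels with $T\leq2p+2d$.

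\appendix
\section{Proofs}

We use the change of variable
\[
x=x(z)=\frac{1+z}{2(1-z)}=\frac1{1-z}-\frac12 .
\]
It maps $|z|<1$ onto $\re x>0$, the unit circle to the imaginary axis, $0$ to $1/2$ and $1$ to $\infty$. Also $x(1/z)=-x(z)$. We drop the index $i$ where possible and set $y_t=0$ for $t\leq-p$, so that any power series in $L$ can be applied to $y$. The operator $S=x(L)$ satisfies
\[
(Sw)_t=\tfrac12w_t+\sum\nolimits_{s<t}w_s,\qquad \Delta S=\tfrac12(1+L).
\]
For polynomials and for linear functions of $Y$, $O(\cdot)$ refers to their coefficients.

To prove theorem 1, let $\delta$ be any positive number with $\delta\geq|M(\theta_1)-M(\theta_0)|$. Since $\Theta^\pm$ is bounded, it suffices to consider $\delta$ below a small constant.

For linear functions $AY$ and $BY$ define $\langle AY,BY\rangle_j=AM(\theta_j)B'$. For bounded $A$ and $B$ the two forms differ by $O(\delta)$. Form $j$ can be evaluated by substituting $Y=A_{\Phi_j}(u',\varepsilon')'$ and giving $(u,\varepsilon)$ the formal second moments $\diag(\Gamma_j,I_n\otimes\Sigma_j)$. This also defines it for linear functions of $(u,\varepsilon)$. It does not require $\Gamma_j\succeq0$.

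\begin{lemma}
There are matrices $B_j$ with $B_j\Sigma_jB_j'=I$ and a real matrix polynomial $G(x)=I+\sum_{l=1}^{2d}G_lx^l$ with bounded coefficients such that, with $\Psi_j=B_j\Phi_j$,
\begin{gather}
(1-z)^{2d}\{\Psi_1-G(x)\Psi_0\}=O(\delta),\quad (1-z)^{2d}\{\Psi_0-G(-x)'\Psi_1\}=O(\delta), \label{l1}\\
G(x)G(-x)'=I+O(\delta),\quad G(-x)'G(x)=I+O(\delta). \label{l2}
\end{gather}
The expressions in (\ref{l1}) are polynomials in $z$ and those in (\ref{l2}) are polynomials in $x$. All constants depend only on $K,m,p,d,T$.
\end{lemma}

\pf{lemma 1}
Start with $B_j=\Sigma_j^{-1/2}$. Let $w_{j,t}=\Psi_j(L)y_t$ and $R(z)=\Psi_1\Psi_0^{-1}=\sum_{k\geq0}R_kz^k$, so that $w_1=R(L)w_0$. Under form 0, $w_{0,t}$ is a function of $u$ for $t\leq0$. For $t\geq1$ it equals $e_t=B_0\varepsilon_t$ plus a polynomial in $t$ of degree below $d$, whose coefficients are functions of $u$. Hence $\langle w_{1,t},e_s\rangle_0=R_{t-s}$, where $R_k=0$ for $k<0$, and $\Delta^dw_{0,s}=\Delta^de_s$ for $s>d$.

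Let $D(z)=(1-z)^d(1-1/z)^d$. Let $\gamma_k$ and $\tilde\gamma_k$ be the coefficients of $z^k$ in $DR$ and $DR^{-1}$. Both vanish for $k<-d$. For $d<s,t\leq n$, the previous paragraph and its counterpart for form 1 give
\[
\langle\Delta^dw_{1,t},\Delta^dw_{0,s}\rangle_0=\gamma_{t-s},\qquad
\langle\Delta^dw_{1,t},\Delta^dw_{0,s}\rangle_1=\tilde\gamma_{s-t}' .
\]
Since $n-d-1\geq p+d$, we obtain $\gamma_k=\tilde\gamma_{-k}'+O(\delta)$ for $|k|\leq p+d$. In particular, $\gamma_k$ and $\tilde\gamma_k$ are $O(\delta)$ for $d<k\leq d+p$.

Let $\gamma(z)=\sum_{|k|\leq d}\gamma_kz^k$. Then
\[
D\Psi_1-\gamma\Psi_0=\Big(\sum\nolimits_{k>d}\gamma_kz^k\Big)\Psi_0 .
\]
The left side has no power of $z$ above $d+p$. On the right, the powers up to $d+p$ involve only $\gamma_{d+1},\ldots,\gamma_{d+p}$. So both sides are $O(\delta)$. Because $(-z)^dD=(1-z)^{2d}$, the ratio $\gamma/D$ is a polynomial $G(x)$ of degree at most $2d$, and the first part of (\ref{l1}) holds.

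The same argument applied to $\tilde\gamma$ gives a polynomial $\tilde G$ with $(1-z)^{2d}(\Psi_0-\tilde G\Psi_1)=O(\delta)$. From $\tilde\gamma(z)=\gamma(1/z)'+O(\delta)$ and $D(1/z)=D(z)$ we get $\tilde G(x)=G(-x)'+O(\delta)$. This gives the second part of (\ref{l1}).

By (\ref{l1}), each fixed Taylor coefficient at $z=0$ of $G(x)-R$ and of $G(-x)'-R^{-1}$ is $O(\delta)$. The same is then true of $G(x)G(-x)'-I$ and $G(-x)'G(x)-I$. These are polynomials in $x$ of degree at most $4d$, so they are determined linearly by their first $4d+1$ Taylor coefficients in $z$. This proves (\ref{l2}).

Finally, (\ref{l2}) at $x=0$ gives $G(0)=U+O(\delta)$ with $U$ orthogonal. Replace $B_1$ by $U'B_1$ and $G$ by $U'G$, and then change the constant term of $G$ by $O(\delta)$ so that it equals $I$. Both (\ref{l1}) and (\ref{l2}) are preserved.\quad$\square$

\pf{theorem 1}
Let $g=\sum_{l\geq1}|G_l|$. By (\ref{l1}), $\Psi_1=\Psi_0+O(g+\delta)$. Since $\Phi_j=\Psi_j(0)^{-1}\Psi_j$, we have $|\Phi_1-\Phi_0|\leq C(g+\delta)$. For a)--c) it therefore suffices to show that $g=O(\delta^{1/q})$.

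\smallskip
a) By (\ref{l1}), $G(x)=\Psi_1\Psi_0^{-1}+E(z)(1-z)^{-2d}\Psi_0^{-1}$ for a polynomial $E=O(\delta)$. Expand both terms around $z=1$ in the local coordinate $1/x$. The first contains no power $x^l$ with $l>r$. Each coefficient of the second is $O(\delta)$, with a constant that depends on $\Phi_0$. Hence $G_l=O(\delta)$ for $l>r$, which settles the case $r=0$.

If $r\geq1$, let $k=\min(r,2d)$ and delete the terms of $G$ of degree above $k$. Then $G(x)G(-x)'-I$ is $O(\delta)$ and has degree at most $2k$. For real $\omega$, $G(-\mathrm i\omega)'$ is the conjugate transpose of $G(\mathrm i\omega)$. It follows that $|G(\mathrm i\omega)|\leq C$ for $|\omega|\leq\delta^{-1/(2k)}$. A polynomial of fixed degree that is bounded on $[-1,1]$ has bounded coefficients. Rescaling $\omega$ gives $G_l=O(\delta^{l/(2k)})$ for $l\leq k$.

\smallskip
b) Now $G=I+G_1x+G_2x^2$. The coefficient of $x$ in (\ref{l2}) gives $G_1=G_1'+O(\delta)$. We replace $G_1$ by its symmetric part, which preserves lemma 1. The coefficients of $x^2$ and $x^4$ then give
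\begin{equation}
G_2+G_2'=G_1^2+O(\delta),\qquad G_2G_2'=O(\delta). \label{g2}
\end{equation}
Let $w_j=\Psi_j(L)y$ and $\nu=\sum_{s\leq0}w_{0,s}$, which is a function of $y^0$. Under form 0 we have $w_{0,t}=\eta+e_t$ for $t\geq1$, where $\eta$ is a function of $u$. Thus
\[
(Sw_0)_t=\nu+(t-\tfrac12)\eta+e_1+\cdots+e_{t-1}+\tfrac12e_t .
\]
By (\ref{l1}), $w_1=G(S)w_0+O(\delta)$. Put $\zeta=G_1\eta+G_2\nu$. Using $\Delta S=\frac12(1+L)$, we find for $t=3,4$ (recall that $n\geq4$)
\[
\Delta w_{1,t}=\zeta+(t-1)G_2\eta+G_2e_1+(\text{terms in }e_2,\ldots,e_t)+O(\delta).
\]
Under form 1, $\Delta w_{1,3}$ and $\Delta w_{1,4}$ are orthogonal to $y^0$ and $y_1$, and hence to $\nu$ and $w_{0,1}$. Under form 0 the same products are therefore $O(\delta)$. That is, for $t=3,4$,
\[
\langle\zeta+(t-1)G_2\eta,\nu\rangle_0=O(\delta),\qquad
\langle\zeta+(t-1)G_2\eta,\eta\rangle_0+G_2=O(\delta).
\]
Comparing $t=3$ with $t=4$ shows that
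\begin{equation}
\langle G_2\eta,\nu\rangle_0,\quad\langle G_2\eta,\eta\rangle_0,\quad\langle\zeta,\nu\rangle_0\quad\text{and}\quad\langle\zeta,\eta\rangle_0+G_2\quad\text{are }O(\delta). \label{four}
\end{equation}
The first two relations and the definition of $\zeta$ give $\langle G_2\eta,\zeta\rangle_0=O(\delta g)$. The last one gives $\langle G_2\eta,\zeta\rangle_0=-G_2G_2'+O(\delta g)$. So $|G_2|^2\leq C\delta g$.

By (\ref{g2}) and the symmetry of $G_1$, $|G_1|^2\leq C(|G_2|+\delta)$. Since $G_2$ is bounded, we obtain $g^4\leq C(\delta g+\delta^2)$. Hence $g=O(\delta^{1/3})$.

\smallskip
c) Let $\lambda$ be an eigenvalue of $G_1$ of largest modulus, with unit eigenvector $a$. Lemma 1 is unchanged if we interchange $\theta_0$ and $\theta_1$ and replace $G(x)$ by $G(-x)'$. This turns $G_1$ into $-G_1$, so we may assume that $\lambda\geq0$.

The last two relations in (\ref{four}) give $\langle\zeta,\zeta\rangle_0=-G_2G_1+O(\delta g)$. Now $\zeta$ is a function of $u$ and $\Gamma_0\succeq0$. Using the first part of (\ref{g2}), we obtain
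\[
0\leq a'\langle\zeta,\zeta\rangle_0\,a=-\lambda\,a'G_2a+O(\delta g)=-\tfrac12\lambda^3+O(\delta g).
\]
The second part of (\ref{g2}) gives $g\leq C(\lambda+\delta^{1/2})$. Thus $\lambda^3\leq C\delta(\lambda+\delta^{1/2})$, so that $\lambda$ and $g$ are $O(\delta^{1/2})$.

\smallskip
d) Write $\Phi_j=1-\rho_jz$ with $|\rho_j|\leq1$. By lemma 1, $|\Psi_1(z)|^2=|\Psi_0(z)|^2+O(\delta)$ at $z=-1$ and at $z=\mathrm i$. We have $|\Psi_j(-1)|^2/|\Psi_j(\mathrm i)|^2=1+2\rho_j/(1+\rho_j^2)$, and the denominator is bounded away from zero. Hence $(\rho_1-\rho_0)(1-\rho_0\rho_1)=O(\delta)$. The claim follows from $1-\rho_0\rho_1\geq|\rho_1-\rho_0|$.\quad$\square$

\medskip
The proof of theorem 2 needs some further notation. Let $\mathbf S$ be the $n\times n$ matrix with $1/2$ on the diagonal, ones below it and zeros above it. Then $\mathbf S+\mathbf S'=\iota\iota'$, and the $t$-th entry of $\mathbf S^l\iota$ is a polynomial in $t$ of degree $l$.

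For a matrix polynomial $G(x)=\sum_lG_lx^l$, put $\mathbf G=\sum_l\mathbf S^l\otimes G_l$. For $Q(x,v)=\sum_{j,l}Q_{jl}x^jv^l$, put $[Q]=\sum_{j,l}\mathbf S^j\mathbf S'^{\,l}\otimes Q_{jl}$. Direct multiplication shows that
\begin{equation}
[G(x)Q(x,v)G(v)']=\mathbf G[Q]\mathbf G',\qquad
[(x+v)Q]=\sum\nolimits_{j,l}(\mathbf S^j\iota)(\mathbf S^l\iota)'\otimes Q_{jl}. \label{ker}
\end{equation}

\begin{lemma}
Let $G(x)=I+\sum_{l=1}^kG_lx^l$ be real and depend on $\tau$, with $c\tau\leq|G-I|\leq C\tau$. Suppose that $\det G(x)\neq0$ for $\re x>0$, and that $\Psi(z)=G(x)\Phi_0(z)$ is bounded near $z=1$. Then for small $\tau$:

\noindent a) $\Phi_\tau=G(1/2)^{-1}\Psi$ is a non-explosive lag polynomial of degree at most $p$, and $|\Phi_\tau-\Phi_0|$ is of exact order $\tau$;

\noindent b) if $w_0$ and $w_1$ stack $\Phi_0(L)y_t$ and $\Psi(L)y_t$ for $t=1,\ldots,n$, then $w_1=\mathbf Gw_0+b$. Here $b_t$ is a polynomial in $t$ of degree below $k$, whose coefficients are $O(\tau)$ linear functions of $y^0$. If $k=2$, its slope is $G_2\nu$, where $\nu=\sum_{s\leq0}\Phi_0(L)y_s$.
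\end{lemma}

\pf{lemma 2}
a) The rational function $\Psi$ has no finite pole, and it is $O(|z|^p)$ at infinity because $x\to-1/2$ there. So it is a polynomial of degree at most $p$. Also $\Psi(0)=G(1/2)$, and $\det\Psi(z)\neq0$ for $|z|<1$. Next,
\[
(\Phi_\tau-\Phi_0)\Phi_0^{-1}=G(1/2)^{-1}\{G(x)-G(1/2)\}.
\]
The Taylor coefficients in $z$ of orders $1,\ldots,k$ of the term in braces are an invertible linear function of $G_1,\ldots,G_k$. Comparing Taylor coefficients therefore bounds $|\Phi_\tau-\Phi_0|$ above and below by multiples of $\tau$.

b) Let $w_t^-=\Phi_0(L)y_t$ for $t\leq0$ and $w_t^-=0$ for $t\geq1$. Then $b_t=\sum_{l\geq1}G_l(S^lw^-)_t$. For $t\geq1$ we have $(Sw^-)_t=\nu$. Induction with $\Delta S=\frac12(1+L)$ shows that, for $t\geq1$, $(S^lw^-)_t$ is a polynomial in $t$ of degree below $l$. For $l=2$ its slope is $\nu$.\quad$\square$

\medskip
We also use two classical results.
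\begin{description}
\item[(F1)] Spectral factorization (Youla, 1961). Let $Z(x)=Z(-x)'$ be a real square matrix polynomial that is positive semidefinite on the imaginary axis. Then $Z(x)=W(-x)'W(x)$ for a real matrix polynomial $W$. If $Z$ is positive definite on that axis, $W$ can be taken square with $\det W(x)\neq0$ for $\re x\geq0$.
\item[(F2)] Pick's condition (see Agler and McCarthy, 2002). Let $W$ be a real rational matrix function that is analytic, with operator norm at most one, on $\re x>0$. For any $x_1,\ldots,x_k>0$, the matrix with blocks $\{I-W(x_j)W(x_l)'\}/(x_j+x_l)$ is positive semidefinite.
\end{description}

\pf{theorem 2}
Under both hypotheses we take $y^0\sim N(0,V)$. Given $y^0$, the remaining data are an invertible affine function of a vector $w_1$ of residuals, with bounded coefficients. We shall arrange that the two conditional distributions of $w_1$ are normal, that their covariance matrices are $I+O(\tau)$ and differ by $O(\tau^q)$, and that their means are linear in $y^0$ and differ by $O(\tau^q)|y^0|$.

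This gives the bound on $|M(\theta_{1,\tau})-M(\theta_{0,\tau})|$. It also makes the Kullback-Leibler divergence $O(\tau^{2q})$ per individual, so that (\ref{tv}) follows from Pinsker's inequality.

If $r=0$, take $\Phi_\tau(z)=\Phi_0((1-\tau)z)$, or $\Phi_\tau(z)=(1-\tau z)I$ if $\Phi_0=I$. Keep the other components of $\theta_*$, and let $w_1$ stack the $\Phi_\tau(L)y_t$. The requirements then hold with $q=1$.

Now let $r\geq1$. For $1\leq k\leq r$ there is a real vector polynomial $h(x)$ of degree $k$, with a leading coefficient of unit length, such that
\begin{equation}
h(0)=0\quad\text{and}\quad h(x)'\Phi_0(z)\text{ is bounded near }z=1. \label{h}
\end{equation}
To see this, let $\ell'$ be a row of $\Phi_0^{-1}$ with a pole of order $r$. Let $h$ consist of the positive powers of $x$ in the Laurent expansion of $x^{k-r}\ell$ at $z=1$. Then $h-x^{k-r}\ell$ is bounded near $z=1$ and $\ell'\Phi_0$ is constant, which gives (\ref{h}). Finally rescale $h$.

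\smallskip
a) Let $k=\min(r,d)$. By (F1) there is a square $G$, with $\det G(x)\neq0$ for $\re x\geq0$, such that
\begin{equation}
G(-x)'G(x)=I+\tau^{2k}h(-x)h(x)'. \label{but}
\end{equation}
The matrix $G(0)$ is orthogonal, so we may take $G(0)=I$. We first verify the conditions of lemma 2.

Since $|G(\mathrm i\omega)|^2=m+\tau^{2k}|h(\mathrm i\omega)|^2$, $G$ has degree $k$ and is bounded for $|\omega|\leq1/\tau$. Hence $G_l=O(\tau^l)$. On the unit circle, $|G\Phi_0|^2=|\Phi_0|^2+\tau^{2k}|h'\Phi_0|^2$ is bounded, so $G\Phi_0$ has no pole at $z=1$.

Taking determinants in (\ref{but}) gives $\det G(x)=\prod_{j=1}^k(1+\lambda_jx)$, where the $\tau/\lambda_j$ are the roots with positive real part of the polynomial
\[
s\mapsto1+\tau^{2k}h(s/\tau)'h(-s/\tau).
\]
As $\tau\to0$ this polynomial tends to $1+(-1)^ks^{2k}$, which has no root on the imaginary axis. So $\tau^{-1}\tr G_1=\sum_j\lambda_j/\tau$ has a positive limit, and lemma 2 applies.

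Next we construct the individual effects. On the imaginary axis, $GG^*$ has the same eigenvalues as $G^*G\succeq I$. Applying (F1) to $Z(x)=G(-x)G(x)'-I$ and transposing the factor gives a real polynomial $F$ with
\[
G(x)G(-x)'=I+F(x)F(-x)'.
\]
Taking traces, $|F(\mathrm i\omega)|=\tau^k|h(\mathrm i\omega)|$. So $F$ has degree $k$ and $F=O(\tau^k)$. The polynomial $G(x)G(v)'-I-F(x)F(v)'$ vanishes when $v=-x$. Hence
\begin{equation}
G(x)G(v)'=I+(x+v)Q(x,v)+F(x)F(v)', \label{dec}
\end{equation}
where $Q$ has degree below $k$ in each variable.

The rational function $W=G^{-1}(I,\ F)$ is analytic on $\re x\geq0$ and satisfies $WW^*=I$ on the imaginary axis. It is therefore bounded at infinity, and by the maximum principle its operator norm is at most one on $\re x>0$. Moreover
\[
Q(x,v)=G(x)\,\frac{I-W(x)W(v)'}{x+v}\,G(v)'.
\]
By (F2), the matrix with blocks $Q(x_j,x_l)$ is positive semidefinite for $k$ distinct positive points. Inverting a Vandermonde matrix shows that the coefficient matrix $(Q_{jl})_{0\leq j,l<k}$ is positive semidefinite too.

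We can thus draw centered normal vectors $\xi_0,\ldots,\xi_{k-1}$ with $E(\xi_j\xi_l')=Q_{jl}$. Let $e\sim N(0,I)$, and let $y^0$, $(\xi_j)$ and $e$ be independent. Define $\theta_{1,\tau}$ by
\[
w_1=b+\sum\nolimits_{j<k}\mathbf S^j\iota\otimes\xi_j+e .
\]
The first two terms form a polynomial trend of degree below $k\leq d$. After premultiplying each equation by $G(1/2)^{-1}$, this is model (\ref{mdl}) with lag polynomial $\Phi_\tau$ and $\Gamma_{1,\tau}\succeq0$. Since $b$ and $Q$ are $O(\tau)$, $\theta_{1,\tau}\to\theta_*$.

Given $y^0$, $w_1$ is $N(b,\mathbf G\mathbf G')$ under $\theta_*$. By (\ref{ker}) and (\ref{dec}), it is $N(b,\mathbf G\mathbf G'-\mathbf F\mathbf F')$ under $\theta_{1,\tau}$. As $\mathbf F\mathbf F'=O(\tau^{2k})$, part a) follows.

\smallskip
b) Take $k=2$ in (\ref{h}), so that $h=x^2a+xf$ with $|a|=1$. Then $xa'\Phi_0=h'\Phi_0/x-f'\Phi_0$ is also bounded near $z=1$. Subtracting a multiple of $xa$ from $h$, we may assume that $a'f=0$. Let
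\[
a_\tau=a+\tfrac12\tau f,\qquad X=\tau a_\tau a_\tau',\qquad G(x)=I+\tau x\,a_\tau a'+\tfrac12\tau^2a\,h(x)' .
\]
Then $G\Phi_0$ is bounded near $z=1$. A calculation in the span of $a$ and $f$ gives
\[
\det G(x)=1+\tau x+(\tfrac12\tau^2-\tfrac14\tau^4|f|^2)x^2 .
\]
For small $\tau$ this quadratic has positive coefficients, and hence no root with $\re x\geq0$. So lemma 2 applies.

We have $G_1=X+O(\tau^3)$ and $G_2=X^2/2+O(\tau^3)$, so $G$ agrees with $\exp(xX)$ to second order. Since $e^s(1-s/2)=1+s/2+O(s^3)$, it follows that
\begin{equation}
G(x)\{I-\tfrac12(x+v)X\}G(v)'=I+\tfrac12(x+v)X+O(\tau^3). \label{pade}
\end{equation}
Define the matrix $\Pi$ by $\Pi y^0=-X\nu/2$, and let
\[
\Gamma_{0,\tau}=\begin{pmatrix}V&V\Pi'\\ \Pi V&\Pi V\Pi'-X/2\end{pmatrix}.
\]
Its quadratic form at $(-a'\Pi,\ a')'$ equals $-\tau/2$. Nevertheless $P_{\theta_{0,\tau}}$ is well defined for small $\tau$, because it specifies that
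\[
w_0\mid y^0\sim N(\iota\otimes\Pi y^0,\ I-\iota\iota'\otimes X/2).
\]
By (\ref{ker}) and (\ref{pade}), the conditional covariance matrix of $w_1=\mathbf Gw_0+b$ is then $I+\iota\iota'\otimes X/2+O(\tau^3)$. The conditional mean of $w_{1,t}$ is
\[
\Pi_1y^0+t(G_1\Pi y^0+G_2\nu)+O(\tau^3)|y^0|=\Pi_1y^0+O(\tau^3)|y^0|,
\]
where $\Pi_1=O(\tau)$ does not depend on $t$. Here we used $G_2\Pi=O(\tau^3)$ and $G_2-G_1X/2=O(\tau^3)$.

Define $\theta_{1,\tau}$ by $w_{1,t}=\Pi_1y^0+\xi+e_t$, where $y^0$, $\xi\sim N(0,X/2)$ and the $e_t\sim N(0,I)$ are independent. As in a), this is model (\ref{mdl}) with $\Gamma_{1,\tau}\succeq0$, and both points tend to $\theta_*$. The two conditional distributions meet the requirements with $q=3$.\quad$\square$

\pf{theorem 3}
If the data satisfy (\ref{mom}), independence and $|Y_iY_i'|=|Y_i|^2$ give $E|\widehat M-M(\theta)|^2\leq K/N$. The level of both tests follows from Chebyshev's inequality.

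Write each entry of the table as $N^{-1/(2q)}$. Theorem 1 holds with this $q$: use part a) for the first two rows, and parts c) and b) for the two entries of the last row. If the true parameter is $\theta_1\in\Theta^+$, $|\Phi_1-\Phi_0|\geq a_N$ and the test accepts, then
\[
|\widehat M-M(\theta_1)|\geq(a_N/C)^q-c_N .
\]
The probability of this event tends to zero uniformly when $\sqrt Na_N^q\to\infty$. This proves (R1).

For (R2), apply theorem 2 with $\tau_N=a_N/c$. Use part b) for sign-free tests in the last row, and part a) for all other entries. In each case $P_{\theta_{0,\tau_N}}$ belongs to the relevant set of null distributions for large $N$, and the right side of (\ref{tv}) tends to zero.\quad$\square$

\pf{corollary 1}
a) The coverage claim was shown in the proof of theorem 3. Any two members of $CS^\bullet$ have second moment matrices within $2c_N$ of each other. Now apply parts b)--d) of theorem 1.

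b) Write $s_N^\bullet=N^{-1/(2q)}$. If $q=2$, use theorem 2a) with $\Phi_0=(1-z)I$. If $q=3$, use theorem 2b) with one of the examples in section 4, padded with an identity block if necessary. Let $\tau=\kappa s_N^\bullet$. By (\ref{tv}), under $P_{\theta_{1,\tau}}$ the CS contains both $\Phi_0$ and $\Phi_\tau$ with probability at least $1-2\alpha-C\kappa^q-o(1)$. Choose $\kappa>0$ small.\quad$\square$

\pf{theorem 4}
As in Kleibergen (2005), the idea is that the direction of the score is independent of the moments being tested. Here the independence is exact.

Apply to the null residuals an orthogonal transformation over time with first row $\iota'/\sqrt n$. Call the results $v_{i,1},\ldots,v_{i,n}$, and let $a_i=(y_i^{0\prime},v_{i,1}')'$. Under $P_\theta$ the vectors $a_i\sim N(0,\Lambda)$ and $v_{i,2},\ldots,v_{i,n}\sim N(0,\Sigma)$ are independent, for some $\Lambda\succ0$.

Add to the quasi-likelihood the marginal $N(0,V)$ likelihood of $y_i^0$, with $V$ free. This leaves $s_i$ unchanged, because the new scores are orthogonal to the conditional ones. The nuisance parameters are now equivalent to an unrestricted pair $\Lambda,\Sigma\succ0$. Their restricted estimates are
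\[
\widehat\Lambda=N^{-1}\sum\nolimits_ia_ia_i',\qquad \widehat\Sigma=\{N(n-1)\}^{-1}\sum\nolimits_i\sum\nolimits_{t\geq2}v_{i,t}v_{i,t}' .
\]
Let $U_i=(a_i',v_{i,2}',\ldots,v_{i,n}')'$, $\widehat W=\diag(\widehat\Lambda,I_{n-1}\otimes\widehat\Sigma)$ and $Z_i=\widehat W^{-1/2}U_i$.

If a random matrix $A$ has full column rank and a distribution that is invariant under orthogonal transformations on the left, then $A(A'A)^{-1/2}$ is uniformly distributed and independent of $A'A$. Apply this to the matrix with rows $a_i'$ and to the matrix with rows $v_{i,t}'$, $t\geq2$. It follows that $(Z_1,\ldots,Z_N)$ is independent of $\widehat W$ and has a distribution that does not depend on $\theta$.

In a centered normal model, each score at the estimate has the form $Z_i'BZ_i-\tr B$, where the symmetric matrix $B$ depends on the data only through $\widehat W$. The expected information between two such scores is $2\tr(B_1B_2)$. The nuisance scores correspond to the space $\mathcal B$ of symmetric matrices $\diag(B_a,I_{n-1}\otimes B_v)$, which contains $I$. So the entries of $s_i$ correspond to matrices in $\mathcal B^\perp$, and these have trace zero.

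Let $\{B_l\}$ be an orthonormal basis of $\mathcal B^\perp$, and let $\psi_i$ have entries $Z_i'B_lZ_i/\sqrt2$. Then $s_i=J'\psi_i$ for a matrix $J$ that is a function of $\widehat W$, and hence is independent of the $\psi_i$.

To study the $\psi_i$ we may take $U_i\sim N(0,I)$. Let $\widehat U=N^{-1}\sum_iU_iU_i'$. Both $\widehat U$ and $\widehat W$ are $I+O_p(N^{-1/2})$, so
\[
N^{-1}\sum\nolimits_iZ_iZ_i'=I+\widehat U-\widehat W+O_p(N^{-1}).
\]
Since $I,\widehat W\in\mathcal B$, the central limit theorem gives $N^{-1/2}\sum_i\psi_i\overset d\to N(0,I)$. By convergence of the sample fourth moments, the centered and uncentered sample second moment matrices of the $\psi_i$ both tend to $I$ in probability.

When these matrices are nonsingular, the statistic depends on $J$ only through its column space, whose dimension is at most $m^2p$. Any nonrandom sequence of such spaces has a subsequence with constant dimension $k$ and convergent orthonormal bases. Along it the statistic converges in distribution to $\chi^2(k)$, or to zero if $k=0$. The rejection probability is therefore at most $\alpha+o(1)$, uniformly over nonrandom $J$. Conditioning on $\widehat W$ completes the proof.\quad$\square$

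\pf{corollary 2}
Since $V\succ0$, we have $M(\theta_{0,\tau})\succ0$ for small $\tau$. The claim about the QLM test follows from theorem 4 and (\ref{tv}).

For $MD^+$, use the notation of the proof of theorem 2b) and consider $a'E(w_{0,1}w_{0,2}')a$. This is a fixed linear function of the second moment matrix of $Y$. It is non-negative at every null point in $\Theta^+$. It equals $-\tau/2+O(\tau^2)$ at $\theta_{0,\tau}$, and hence also at $\theta_{1,\tau}$. So $M(\theta_{1,\tau})$ is at a distance of at least $c\tau$ from every $M(\Phi_0,\Sigma,\Gamma)$ with $(\Phi_0,\Sigma,\Gamma)\in\Theta^+$. As $\sqrt N\tau_N\to\infty$, Chebyshev's inequality gives the result.\quad$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agler, J. and J.E. McCarthy (2002). \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society.
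\item Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68.
\item Ahn, S.C. and G.M. Thomas (2023). Likelihood-based inference for dynamic panel data models. \emph{Empirical Economics} 64.
\item Arellano, M. and S. Bond (1991). Some tests of specification for panel data. \emph{Review of Economic Studies} 58.
\item Binder, M., C. Hsiao and M.H. Pesaran (2005). Estimation and inference in short panel vector autoregressions with unit roots and cointegration. \emph{Econometric Theory} 21.
\item Bottai, M. (2003). Confidence regions when the Fisher information is zero. \emph{Biometrika} 90.
\item Bun, M.J.G., M.A. Carree and A. Juodis (2017). On maximum likelihood estimation of dynamic panel data models. \emph{Oxford Bulletin of Economics and Statistics} 79.
\item Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. \emph{Econometric Theory} 38.
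\item Butterworth, S. (1930). On the theory of filter amplifiers. \emph{Experimental Wireless and the Wireless Engineer} 7.
\item Ekvall, K.O. and M. Bottai (2022). Confidence regions near singular information and boundary points with applications to mixed models. \emph{Annals of Statistics} 50.
\item Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.
\item Hsiao, C., M.H. Pesaran and A.K. Tahmiscioglu (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \emph{Journal of Econometrics} 109.
\item Juodis, A. (2014). Cointegration testing in panel VAR models under partial identification and spatial dependence. UvA-Econometrics Discussion Paper 2014/08.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73.
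\item Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \emph{Journal of Econometrics} 173.
\item Kruiniger, H. (2025). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855, version of 12 December 2025.
\item Moon, H.R., B. Perron and P.C.B. Phillips (2007). Incidental trends and the power of panel unit root tests. \emph{Journal of Econometrics} 141.
\item Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6.
\item Shedden, M. and K.O. Ekvall (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.
\item Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68.
\item Youla, D.C. (1961). On the factorization of rational matrices. \emph{IRE Transactions on Information Theory} 7.
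\end{list}

\end{document}
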